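\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\hC}{\hat{\mathbb{C}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\err}{\mathrm{Error}}
\newcommand{\stb}{\mathrm{stb}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf Sharp and Simultaneous LOCO Inference for Minipatch Ensembles with Arbitrary Base Learners}
\author{Claude}
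\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minipatch ensembles give confidence intervals for leave-one-covariate-out (LOCO) feature importance without refitting or data splitting. With $N$ observations and a base learner of unknown stability, the existing guarantee covers one feature, and asks for minipatches of $n\ll\sqrt N$ observations and for $K\gg N\log N$ minipatches. We determine the exact worst-case range of validity. For a feature with non-vanishing variance, the same interval covers the same target when $n\ll N\ll K$. It covers the importance of the ensemble actually trained when $n\ll N$ and $n\ll\max(K,\sqrt N)$. Given $K\gg\log N$, these conditions are also necessary. We likewise find the smallest order of variance barrier that protects null features. We then give intervals that hold simultaneously for exponentially many features and hyperparameter settings, null features included, with asymptotically exact joint coverage. They remain valid after arbitrary selection and tuning on the same data. The proofs rest on a high-moment bound for out-of-bag errors, obtained from a hypercontractive property of subsampling.
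\end{abstract}

\section{Introduction}\label{sec:intro}
Feature importance scores are widely used to explain and audit machine learning (ML) models, and they are seldom read one at a time. An analyst typically tunes a flexible model, ranks its features and reports the leading ones. Uncertainty statements should therefore tolerate unstable learners, features with no signal, and choices made after seeing the data.

Inference for feature importance has two kinds of targets. Some methods address a property of the data distribution \citep{williamson,verdinelli}. Others address the fitted model, and the leading example is leave-one-covariate-out (LOCO) inference \citep{lei,rinaldo}. It measures the increase in test error when a feature is withheld from training. In its original form it needs a held-out sample and one refit per feature.

The work closest to ours is LOCO-MP, due to \citet{gan}, which removes both costs for ensembles that subsample observations and features. Its coverage theorem applies the cross-validation central limit theorem of \citet{bayle} and has three limitations. First, unless the base learner is known to be stable, a minipatch may hold only $n\ll\sqrt N$ of the $N$ observations, although the experiments in that paper use $n=N^{0.8}$. Second, it needs $K\gg N\log N$ minipatches. Third, it concerns one prespecified feature; multiplicity and inference for top-ranked features are left open. Later work has related LOCO-MP to population importance \citep{zhao} and extended it to adaptive feature sampling \citep{cheng}, again with per-feature intervals and with conditions that rest on stability.

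General results on cross-validation do not settle these questions. \citet{soloff} prove an average stability property for bagging with any bounded learner. This suggests that $n\ll N$ should suffice for one feature and infinitely many minipatches, but by itself it gives only second-moment control. \citet{kissel} obtain simultaneous bands for $V$-fold cross-validated risks. They assume variances bounded away from zero and sub-Weibull first and second differences of orders $o(N^{-1/2})$ and $o(N^{-3/2})$. Comparisons of similar models, such as LOCO for a null feature, can fail even when both models are stable \citep{bayle2}.

\paragraph{Contribution and Organization} Section~\ref{sec:methods} reviews LOCO-MP and describes a simultaneous version. Section~\ref{sec:coverage} gives two guarantees that need no stability of the base learner. Theorem~\ref{thm:single} is a finite-sample bound for one feature, which implies the coverage theorem of \citet{gan} and its buffered variant under weaker conditions. Theorem~\ref{thm:sim} gives joint coverage for exponentially many features and ensembles, and hence inference after selection and tuning. Section~\ref{sec:sharp} gives matching lower bounds. The main technical step is to show that subsampling makes the influence of each observation small in high moments, and not only in mean square. All proofs are in the Appendix.

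\section{Simultaneous LOCO Inference via Minipatch Ensembles}\label{sec:methods}
We observe i.i.d.\ pairs $Z_i=(X_i,Y_i)\sim\cP$, $i\in[N]$, with $X_i\in\bR^M$. An independent test point is written $Z=(X,Y)$.

\paragraph{Background: minipatch learning.} Independently for $k\in[K]$, draw a uniform $n$-subset $I_k\subset[N]$, a uniform $m$-subset $F_k\subset[M]$ and a random seed $U_k$, all independent of each other and of the data. A base learner, symmetric in its observations and possibly using $U_k$, is trained on rows $I_k$ and columns $F_k$. It returns a predictor $\mu_k:\bR^M\to\bR^d$ that reads only the coordinates in $F_k$. The ensemble is $\mu=K^{-1}\sum_k\mu_k$. We write $\mu_{-i}$, $\mu^{-j}$ and $\mu_{-i}^{-j}$ for the averages over minipatches that omit observation $i$, feature $j$, and both. An empty average is zero.

\paragraph{Background: LOCO-MP.} \citet{gan} compute the scores
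\[
\hat\Delta_{ij}=\err(Y_i,\mu_{-i}^{-j}(X_i))-\err(Y_i,\mu_{-i}(X_i)),\qquad i\in[N],
\]
their mean $\bar\Delta_j$ and their sample standard deviation $\hat\sigma_j$. They report
\[
\hC_j(s)=\Big[\bar\Delta_j\pm z_{\alpha/2}\,\frac{\hat\sigma_j\vee s}{\sqrt N}\Big].
\]
The choice $s=0$ is their basic interval. A deterministic $s>0$ gives their variance barrier $\epsilon(N)=s/\sqrt N$, a device related to that of \citet{verdinelli}.

\subsection{Fast Simultaneous Inference for Minipatch Ensembles}
Let $\cJ$ be a fixed list of $J$ comparisons, each consisting of an ensemble and a feature. The basic case is one ensemble with $\cJ=[M]$. For tuning, $\cJ$ contains every feature for every candidate base learner and minipatch size. We keep the index $j$ for a comparison. Algorithm~\ref{algo} calibrates the intervals jointly by the multiplier bootstrap \citep{cck} and trains no further models.

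\begin{algorithm}[ht]
\textbf{Input}: Scores $\hat\Delta_{ij}$ for $i\in[N]$, $j\in\cJ$; barrier $s>0$; level $1-\alpha$.
\begin{enumerate}
\item Set $\hat\omega_j=\hat\sigma_j\vee s$.
\item With independent standard normal $e_1,\dots,e_N$, put
$\hat G_j=\dfrac{\sum_ie_i(\hat\Delta_{ij}-\bar\Delta_j)}{\hat\omega_j\sqrt{N-1}}$.
\item Let $\hat c$ be the smallest $t\ge z_{\alpha/2}$ with $\bP_e(\max_j|\hat G_j|\le t)\ge1-\alpha$.
\end{enumerate}
\textbf{Output}: $\hC_j^{\rm sim}=[\bar\Delta_j\pm\hat c\,\hat\omega_j/\sqrt N]$ for $j\in\cJ$.
\caption{Simultaneous Minipatch LOCO Inference}\label{algo}
\end{algorithm}

\subsection{On the Two Inference Targets}
Let $R(f)=\int\err(y,f(x))\,d\cP(x,y)$. We consider
\[
\Delta_j=R(\mu_{\backslash j})-R(\mu),\qquad \Delta_j^\circ=R(\mu^{-j})-R(\mu).
\]
The first is the target of \citet{gan}. In it, $\mu_{\backslash j}$ is a hypothetical ensemble of $K$ freshly drawn minipatches that avoid feature $j$. The second compares two predictors already in hand: it is the loss in accuracy from deleting every member that uses feature $j$. The targets differ only by Monte Carlo error. However, $\Delta_j$ depends on draws that are never made, so covering it takes more minipatches. We treat both.

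\section{Coverage of the Confidence Intervals}\label{sec:coverage}
We consider one feature in Section~\ref{sec:single}, many comparisons in Section~\ref{sec:sim}, and selection in Section~\ref{sec:select}.

\paragraph{Notation} The Euclidean norm is $|\cdot|$, and $\|W\|_p=(\bE|W|^p)^{1/p}$. Everything except $\alpha$ and the constant $\gamma$ below may change with $N$, and $a\ll b$ means $a/b\to0$. Constants $c,C>0$ depend only on $\alpha$ and $\gamma$. Let $\mu^*$ and $\mu^*_{\backslash j}$ be the expectations of $\mu$ and $\mu_{\backslash j}$ given the data. Following \citet{gan}, put
\[
h_j(x,y)=\bE\big[\err(y,\mu^*_{\backslash j}(x))-\err(y,\mu^*(x))\big],\qquad \sigma_j^2=\mathrm{Var}\,h_j(Z).
\]
Let $\omega_j=\sigma_j\vee s$ and $\kappa_j=\bE|h_j(Z)-\bE h_j(Z)|^3/\sigma_j^3$, with $\kappa_j=1$ if $\sigma_j=0$.

\subsection{Guarantees for a Single Feature}\label{sec:single}
\begin{definition}[Size and variability of the base model]
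For $p\ge2$, let
\[
B_p=\|\mu_1(X)\|_p,\qquad V_p=\big\|\bE[\mu_1(X)\mid X,Z_{I_1}]-\bE[\mu_1(X)\mid X]\big\|_p .
\]
Each is taken as the larger of its values for a minipatch of $\mu$ and a minipatch of $\mu_{\backslash j}$.
\end{definition}
Every learner has $V_p\le2B_p$. Let $\stb(m,n)$ be the stability parameter of \citet{gan}, the mean squared change in $\mu_1(X)$ when one of its training points is resampled. The Efron--Stein and Jensen inequalities give
\begin{equation}\label{eq:ES}
V_2^2\le\frac{n\,\stb(m,n)}{2(1-m/M)}.
\end{equation}

\begin{assumption}[Lipschitz error]\label{a:lip}
For every $y$, the map $\err(y,\cdot)$ is $L$-Lipschitz on $\bR^d$.
\end{assumption}
Only differences of errors matter, so we normalize $\err(y,0)=0$.
\begin{assumption}[Sampling fractions and second moment]\label{a:frac}
We have $n/N\le\gamma$ and $m/M\le\gamma$ for a constant $\gamma\in[1/2,1)$, and $B_2<\infty$.
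\end{assumption}

\begin{theorem}[Finite-sample coverage]\label{thm:single}
Suppose Assumptions~\ref{a:lip} and~\ref{a:frac} hold, $s\ge0$ and $\omega_j>0$. Put
\begin{equation}\label{eq:eta}
\eta^2=\frac nNV_2^2+\Big(\frac1K+\frac{n^2}{N+nK}\Big)B_2^2,\qquad
\mathcal R=\Big(\frac{L\eta}{\omega_j}\Big)^{2/3}+\frac{\kappa_j}{\sqrt N}+Ne^{-cK}.
\end{equation}
Then $\bP(\Delta_j^\circ\in\hC_j(s))\ge1-\alpha-C\mathcal R$. If $s=0$, this probability is also at most $1-\alpha+C\mathcal R$. Both statements hold for $\Delta_j$ when $\eta^2$ is replaced by
\[
\tilde\eta^2=\frac nNV_2^2+\frac NKB_2^2 .
\]
\end{theorem}

\begin{remark}[Comparison with the earlier guarantee]
Theorem~2 of \citet{gan} takes $s=0$ and assumes $B_2\lesssim B$, bounded $\kappa_j$, $L^2n^2\stb(m,n)\ll\sigma_j^2N$, and $K\gg(L^2B^2N/\sigma_j^2+1)\log N$. By \eqref{eq:ES}, these imply $L\tilde\eta\ll\sigma_j$, so that theorem is a special case. The conditions of their buffered Theorem~3 imply $L\tilde\eta\ll s$ in the same way.
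\end{remark}

The table lists the requirements when nothing is known about stability, $L$, $B_2$ and $\kappa_j$ are bounded, $\sigma_j$ is bounded away from zero, and $K\gg\log N$.
\begin{center}
\begin{tabular}{llll}
\hline
&Target&Minipatch size&Number of minipatches\\\hline
\citet{gan}&$\Delta_j$&$n\ll\sqrt N$&$K\gg N\log N$\\
Theorem~\ref{thm:single}&$\Delta_j$&$n\ll N$&$K\gg N$\\
Theorem~\ref{thm:single}&$\Delta_j^\circ$&$n\ll N$&$K\gg n$, not needed if $n\ll\sqrt N$\\\hline
\end{tabular}
\end{center}
The barrier for null features also shrinks. For an arbitrary bounded learner and $K$ large enough, any $\epsilon(N)\gg\sqrt n/N$ suffices, in place of $\epsilon(N)\gtrsim(n/N)\log N$. At $n=N^{0.8}$ these orders are $N^{-0.6}$ and $N^{-0.2}\log N$. Only the former preserves the $N^{-1/2}$ width for signal features.

\subsection{Simultaneous CIs: Valid Coverage for All Features}\label{sec:sim}
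For a single ensemble, $\sum_{j\le M}\sigma_j^2\le C(m/M)L^2B_2^2$; see \eqref{eq:sumvar}. In high dimensions most variances are therefore tiny, and a joint guarantee cannot assume a lower bound on them. Ours assumes none.

In this subsection $p=\log(NJ)$. When several ensembles are involved, $n$ and $V_p$ denote the largest values over $\cJ$, and $K$ the smallest.

\begin{assumption}[Moments of predictions]\label{a:mom}
In each ensemble, $\|\mu_1(x)\|_p\le B$ for all $x$.
\end{assumption}
This holds whenever predictions are bounded by $B$, as for class probabilities or for trees fitted to bounded responses.

\begin{assumption}[Minipatches and barrier]\label{a:bar}
We have $np\le\gamma N$, $K\gg p$, and
\[
s\gg Lp^4\Big(\frac{nV_p^2+B^2}{N}+\frac{nB^2}{K}\Big)^{1/2}.
\]
\end{assumption}
Since $V_p\le CB$, it is enough that $s\gg LBp^4\sqrt{n/N+n/K}$, whatever the learner.

\begin{theorem}[Simultaneous coverage]\label{thm:sim}
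Under Assumptions~\ref{a:lip}--\ref{a:bar},
\[
\liminf_{N\to\infty}\bP\big(\Delta_j^\circ\in\hC_j^{\rm sim}\text{ for all }j\in\cJ\big)\ge1-\alpha,
\qquad \max_{j\in\cJ}|\hat\omega_j/\omega_j-1|\overset{P}{\to}0 .
\]
If $\max_j\sigma_j\ge s$ for all large $N$, the joint coverage converges to exactly $1-\alpha$. The same holds for the targets $\Delta_j$ if in addition $s\gg LBp^2\sqrt{N/K}$.
\end{theorem}

For bounded $L$ and $B$, we may take $s\to0$ as soon as $n\log^8(NJ)\ll N\wedge K$. The barrier then has no asymptotic effect on the standard errors of signal features. With $n=N^a$, $a<1$, and $K\ge N$, this allows $\log J\ll N^{(1-a)/8}$. A union bound gives $\hat c\le z_{\alpha/(2J)}$, so Bonferroni intervals with this barrier are valid too.

When $m\ll M$, every $\sigma_j$ is at most of order $LBm/M$ for a bounded learner. For smooth errors, the part of the barrier that does not vanish with $K$ shrinks at the same rate.

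\begin{prop}[Small feature fractions]\label{prop:smooth}
Consider one ensemble satisfying Assumption~\ref{a:frac}, with $|\mu_k|\le B$ and $\rho=m/M$. Suppose that on the ball of radius $B$ the gradient of $\err(y,\cdot)$ is bounded by $L$ and is $(L/B)$-Lipschitz. Then the conclusions of Theorem~\ref{thm:sim} for $\Delta_j^\circ$ hold if
\[
np\le\gamma N,\qquad \rho K\gg p,\qquad s\gg LBp^4\sqrt{\rho^2n/N+n/K}.
\]
\end{prop}

\subsection{Inference after Data-driven Selection and Tuning}\label{sec:select}
Joint coverage protects against any selection rule, as in \citet{berk}. The following is immediate from Theorem~\ref{thm:sim}.
\begin{cor}
Under Assumptions~\ref{a:lip}--\ref{a:bar}, let $\hat\cJ\subset\cJ$ be chosen in any way from the data and the trained ensembles. The probability that $\Delta_j^\circ\notin\hC_j^{\rm sim}$ for some $j\in\hat\cJ$ is at most $\alpha+o(1)$. So is the expected proportion of selected intervals that fail to cover.
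\end{cor}
One may thus choose $(m,n)$ and the learner by out-of-bag error, and then report the top features. The tuning result of \citet[Theorem~4]{gan} needs a bounded grid and a gap between the best and second best candidates. Here neither is needed, at the price of using $\hat c$ in place of $z_{\alpha/2}$.

\section{Worst-case Studies}\label{sec:sharp}
We now show that the rates in Theorem~\ref{thm:single} belong to the procedure itself. A \emph{problem} consists of a distribution, a base learner and an error function.

\begin{theorem}[Necessity]\label{thm:lower}
There is $c_*=c_*(\alpha,\gamma)>0$ with the following property. Let $n\to\infty$, $n\le\gamma N$ and $K\gg\log N$, and let $\sigma\in[0,1]$ and $s\ge0$ be any sequences. In each case below there are problems with $M=2$, $m=1$, $L\le C$, $B_2\le2$, $\kappa_1=1$ and $\sigma_1=\sigma$ for which
\[
\limsup_{N\to\infty}\bP(\Delta_1\in\hC_1(s))<1-\alpha .
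\]
\begin{enumerate}
\item[(a)] $(\sigma\vee s)^2\le c_*^2\{n/N+n^2/(N+nK)\}$. In this case the problems also satisfy $\Delta_1^\circ=\Delta_1$.
\item[(b)] $(\sigma\vee s)^2\le c_*^2N/K$.
\end{enumerate}
\end{theorem}

For bounded $L$ and $B_2$, this matches the worst-case order of $\tilde\eta$ at every scale of the variance and the barrier. It matches that of $\eta$ whenever $n^2K\ge N$, since the term $1/K$ in \eqref{eq:eta} is then dominated. Taking $s=0$ and $\sigma$ a small constant, along a subsequence if needed, gives the following characterization.

\begin{cor}[Exact range of validity]
Let $n\to\infty$, $n\le\gamma N$ and $K\gg\log N$. Consider all sequences of problems that satisfy Assumptions~\ref{a:lip} and~\ref{a:frac} with $L$, $B_2$, $\kappa_j$ and $1/\sigma_j$ bounded. The coverage of $\hC_j(0)$ tends to $1-\alpha$ for all of them
\begin{itemize}
\item for the target $\Delta_j$, if and only if $n\ll N\ll K$;
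\item for the target $\Delta_j^\circ$, if and only if $n\ll N$ and $n\ll K\vee\sqrt N$.
\end{itemize}
\end{cor}

The thresholds have separate causes. If $n\asymp N$, pairs of observations affect each other's scores enough to change the limit law. If $n\gtrsim K\vee\sqrt N$, the out-of-bag ensembles have noticeably fewer members than the full one, which creates bias. If $K\lesssim N$, the hypothetical ensemble $\mu_{\backslash j}$ fluctuates on the scale of the interval.

\section{Discussion}
We have found the worst-case range of minipatch sizes, ensemble sizes and variance barriers in which LOCO-MP is valid. Up to logarithmic factors, the conditions $n\ll N$ and $n\ll K$ also support joint inference for exponentially many comparisons, and so for selected features and tuned ensembles.

Some questions remain. The power $p^4$ in Assumption~\ref{a:bar} is not optimized, so that condition does not prescribe a numerical barrier for small samples; we have not studied this choice empirically. The example behind the threshold $n\ll K\vee\sqrt N$ has predictions of growing dimension $d$. Assumption~\ref{a:lip} allows this, but particular scalar errors may need fewer minipatches. Finally, we treat uniform sampling only, and it would be useful to extend the argument to the adaptive scheme of \citet{cheng}.

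\appendix
\section{Additional Theoretical Results and Proofs}
We first collect moment inequalities, then prove an expansion for the out-of-bag error of one ensemble, and finally deduce the results of the main text.

\paragraph{Notations:} Write $\ell=\err$, $q=n/N$, $z=z_{\alpha/2}$ and $c_1=(1-\gamma)/2$. Let $\eps$ be uniform on $\{\pm1\}^N$, and let $\|\cdot\|_{p,\eps}$ be the $L^p$ norm over $\eps$ alone. A function $w:\{\pm1\}^N\to\bR^d$ has the Walsh expansion $w=\sum_{A\subset[N]}\hat w(A)\prod_{l\in A}\eps_l$. Define
\[
\partial_lw=\tfrac12\big(w|_{\eps_l=1}-w|_{\eps_l=-1}\big),\qquad
\Gamma(w)=\Big(\sum_{l}\|\partial_lw\|_{p,\eps}^2\Big)^{1/2}.
\]
In Sections~\ref{app:tools} and~\ref{app:exp}, $p\ge2$ is arbitrary.

\subsection{Moment Inequalities}\label{app:tools}
The first lemma is standard. Part (b) is the hypercontractive inequality of \citet{bonami}, and the proof of (c) uses Yurinskii's martingale argument.

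\begin{lem}\label{lem:tools}
\begin{enumerate}
\item[(a)] If $\zeta,\zeta'$ are random vectors with $\bE[\zeta'\mid\zeta]=0$, then $\|\zeta+\zeta'\|_p^2\le\|\zeta\|_p^2+(p-1)\|\zeta'\|_p^2$.
\item[(b)] $\|w\|_{p,\eps}^2\le\sum_A(p-1)^{|A|}|\hat w(A)|^2$.
\item[(c)] Let $\nu$ be a Euclidean norm or the seminorm $\Gamma$. For i.i.d.\ $\zeta_1,\dots,\zeta_r$ in the corresponding space,
\[
\Big\|\nu\Big(\frac1r\sum_k\zeta_k-\bE\zeta_1\Big)\Big\|_p\le4\sqrt{p/r}\,\|\nu(\zeta_1)\|_p .
\]
\end{enumerate}
\end{lem}
\begin{proof}
For scalars, (a) is Proposition~2.1 of \citet{rio}. For vectors, take inner products with an independent standard Gaussian vector; this multiplies all three norms by the same constant. For (b), write $w=w_0+\eps_Nw_1$ with $w_0,w_1$ free of $\eps_N$, apply (a), and use induction.

For (c), part (a) with an extra random sign and Jensen's inequality give
\[
\tfrac12\nu(a+b)^2+\tfrac12\nu(a-b)^2\le\nu(a)^2+(p-1)\nu(b)^2
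\]
for $\nu=\|\cdot\|_{p,\eps}$. Summing over $l$ extends this to $\Gamma$, and it is clear for Euclidean norms. Let $Q=\nu(\sum_k(\zeta_k-\bE\zeta_1))$. Symmetrization and $r$ applications of this inequality give $\bE Q\le2\sqrt{pr}\,\|\nu(\zeta_1)\|_2$. Each Doob increment of $Q$ has $L^p$ norm at most $2\|\nu(\zeta_1)\|_p$. By (a), $\|Q-\bE Q\|_p\le2\sqrt{pr}\,\|\nu(\zeta_1)\|_p$.
\end{proof}

The next lemma adapts the dyadic argument of \citet{bkz}, which builds on \citet{feldman}. A version with a common $L^p$ sensitivity appears in \citet{yuan}. For worst-case sensitivities, \citet{nguyen1,nguyen2} remove the logarithm and obtain Frobenius-norm bounds. We need unequal sensitivities measured in $L^p$.

\begin{lem}\label{lem:cube}
Let $f_1,\dots,f_N$ be real functions of $\eps$, with $f_i$ free of $\eps_i$. Then
\begin{align}
\Big\|\sum_i\eps_if_i\Big\|_{p,\eps}&\le\sqrt p\Big(\sum_i\|f_i\|_{p,\eps}^2\Big)^{1/2}+\sqrt2\,p\lceil\log_2N\rceil\Big(\sum_i\Gamma(f_i)^2\Big)^{1/2},\label{eq:cubep}\\
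\bE_\eps\Big(\sum_i\eps_if_i\Big)^2&=\sum_i\bE_\eps f_i^2+\sum_{i\ne l}\bE_\eps[\partial_lf_i\,\partial_if_l].\label{eq:cube2}
\end{align}
\end{lem}
\begin{proof}
For \eqref{eq:cube2}, expand $f_i$ in $\eps_l$ and $f_l$ in $\eps_i$.

For \eqref{eq:cubep}, put $T=\lceil\log_2N\rceil$ and add zero functions so that there are $2^T$ indices. Place them on the leaves of a binary tree. Let $A_t(i)$ be the block of $2^t$ leaves containing $i$, and $A_t'(i)$ its sibling block. Let $f_i^t$ be $f_i$ averaged over the signs in $A_t(i)$. Then $f_i^0=f_i$ and $f_i^T=\bE_\eps f_i$. By Lemma~\ref{lem:tools}(a), the norm of $\sum_i\eps_if_i^T$ is at most the first term in \eqref{eq:cubep}.

Fix a block $A$ of level $t<T$, with sibling $A'$. For $i\in A$, the function $f_i^t-f_i^{t+1}$ is free of all signs in $A$. It is also a sum over $l\in A'$ of martingale increments, each equal to $\eps_l$ times a conditional expectation of $\partial_lf_i$. Two applications of Lemma~\ref{lem:tools}(a) give
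\[
\Big\|\sum_{i\in A}\eps_i(f_i^t-f_i^{t+1})\Big\|_{p,\eps}^2\le p^2\sum_{i\in A}\sum_{l\in A'}\|\partial_lf_i\|_{p,\eps}^2 .
\]
By the triangle and Cauchy--Schwarz inequalities over the $2^{T-t}$ blocks, level $t$ contributes at most
\[
p\Big(2^{T-t}\sum_{i\ne l}\ind\{l\in A_t'(i)\}\,\|\partial_lf_i\|_{p,\eps}^2\Big)^{1/2}.
\]
The resulting bound holds for every placement of the indices, so we may average it over a uniformly random placement. Then $\bP(l\in A_t'(i))=2^t/(2^T-1)\le2^{t+1-T}$. Jensen's inequality and summation over $t$ finish the proof.
\end{proof}

\subsection{An Expansion for the Out-of-bag Error}\label{app:exp}
Consider any ensemble $\mu_k(x)=g(x;Z_{I_k},\xi_k)$, where the $\xi_k$ are i.i.d.\ and independent of the data and of the $I_k$. In our application $\xi_k=(F_k,U_k)$. Put
\[
\cK_i=\{k:i\notin I_k\},\quad K_i=|\cK_i|,\quad d_i=K-K_i,\quad \cE=\{\min_iK_i\ge c_1K\}.
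\]
Define $\psi(x,y)=\bE\,\ell(y,\mu^*(x))$, $r_i(x,y)=\ell(y,\mu_{-i}(x))-\psi(x,y)$, and
\[
D=\frac1{\sqrt N}\sum_i\big\{\ell(Y_i,\mu_{-i}(X_i))-R(\mu)-\psi(Z_i)+\bE\psi(Z)\big\}.
\]

\begin{theorem}\label{thm:exp}
Suppose Assumption~\ref{a:lip} holds, $p\ge2$ and $(p-1)q\le\gamma$. Then, with $\eta$ as in \eqref{eq:eta},
\begin{align}
\|\ind_\cE\,r_i(Z_i)\|_p&\le CL\sqrt p\,\big(\sqrt q\,V_p+B_p/\sqrt K\big),\label{eq:r}\\
\|\ind_\cE D\|_p&\le CLp^{3/2}(\log N)\big(\sqrt q\,V_p+\sqrt{n/K}\,B_p\big),\label{eq:Dp}\\
\|\ind_\cE D\|_2&\le CL\eta.\label{eq:D2}
\end{align}
\end{theorem}

\begin{proof}
Let $\bar\mu(x)=\bE\mu_1(x)$, $u_k=\mu_k-\bar\mu$, and $v_I(x)=\bE_\xi\,g(x;Z_I,\xi)-\bar\mu(x)$. At a test point independent of the training subsample, $u_k$ and $v_I$ have $L^p$ norms at most $2B_p$ and $V_p$. This remains true given the index sets.

Given the data and $\cK_i$, the minipatches in $\cK_i$ are i.i.d., with $I_k$ uniform among the $n$-subsets of $[N]\setminus\{i\}$. Write $\bE^{(i)}$ for the average over such subsets. Then $\mu_{-i}-\bar\mu$ is a mean of $K_i$ conditionally i.i.d.\ terms with expectation $w_i=\bE^{(i)}v_I$. Whenever we condition on $\cK_i$, we first replace $\cE$ by the larger event $\{K_i\ge c_1K\}$.

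\medskip\noindent\textbf{Step 1: bounding $r_i$.}
Lemma~\ref{lem:tools}(c) gives
\[
\|\ind_\cE(\mu_{-i}-\bar\mu-w_i)(X_i)\|_p\le C\sqrt{p/K}\,B_p .
\]
As in Hoeffding's representation of a U-statistic, $w_i(X_i)$ is an average of means of $\lfloor(N-1)/n\rfloor\ge1/(2q)$ terms $v_I(X_i)$ with disjoint sets $I$. Given $X_i$, these terms are independent and centered. So Lemma~\ref{lem:tools}(a) gives $\|w_i(X_i)\|_p\le\sqrt{2pq}\,V_p$. The same bound holds for $(\mu^*-\bar\mu)(X)$. Now \eqref{eq:r} follows from
\[
|r_i(x,y)|\le L|\mu_{-i}(x)-\bar\mu(x)|+L\,\bE|\mu^*(x)-\bar\mu(x)|.
\]

\medskip\noindent\textbf{Step 2: reduction to random signs.}
Write $D=D'+D''$, where
\[
D'=\frac1{\sqrt N}\sum_i\Big\{r_i(Z_i)-\int r_i\,d\cP\Big\},\qquad D''=\frac1{\sqrt N}\sum_i\{R(\mu_{-i})-R(\mu)\}.
\]
We use a double sample, as in \citet{steinke}. Let $Z_i^+,Z_i^-$, $i\in[N]$, be i.i.d.\ from $\cP$, and realize the data as $Z_i=Z_i^{\eps_i}$. The points $Z_i^{-\eps_i}$ form an independent sample. Jensen's inequality and the symmetry between $+$ and $-$ give
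\begin{equation}\label{eq:sym}
\sqrt N\|\ind_\cE D'\|_p\le\Big\|\ind_\cE\sum_i\eps_i\{r_i(Z_i^+)-r_i(Z_i^-)\}\Big\|_p\le2\Big\|\ind_\cE\sum_i\eps_if_i\Big\|_p,
\end{equation}
where $f_i=r_i(Z_i^+)$. Given the double sample and all $(I_k,\xi_k)$, $f_i$ is a function of $\eps$ that is free of $\eps_i$. Also, $\ind_\cE f_i$ has the same law as $\ind_\cE r_i(Z_i)$, so it obeys \eqref{eq:r}.

\medskip\noindent\textbf{Step 3: influences in high moments.}
We claim that
\begin{equation}\label{eq:infl}
\|\ind_\cE\Gamma(f_i)\|_p\le CL\big(\sqrt q\,V_p+\sqrt{pn/K}\,B_p\big).
\end{equation}
In this step all predictors are evaluated at $X_i^+$ and viewed as functions of $\eps$. By Assumption~\ref{a:lip},
\[
\Gamma(f_i)\le L\,\Gamma(w_i)+L\,\Gamma\Big(\frac1{K_i}\sum_{k\in\cK_i}u_k-w_i\Big).
\]
The function $v_I$ depends only on the signs in $I$, so $\hat v_I(A)=0$ unless $A\subset I$. Under $\bE^{(i)}$, the event $A\subset I$ has probability at most $q^{|A|}/(1-q)$. Cauchy--Schwarz gives
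\[
|\hat w_i(A)|^2\le\frac{q^{|A|}}{1-q}\,\bE^{(i)}|\hat v_I(A)|^2 .
\]
This damping of high-order terms is familiar from the variance of U-statistics; see \citet{su} for subsampled ensembles. Here it offsets the growing factor in Lemma~\ref{lem:tools}(b). Applying that lemma to each $\partial_lw_i$, and using $(p-1)q\le\gamma$ and Parseval's identity,
\[
\Gamma(w_i)^2\le\sum_{A\neq\emptyset}|A|(p-1)^{|A|-1}|\hat w_i(A)|^2\le\frac q{1-\gamma}\Big(\sup_{t\ge1}t\gamma^{t-1}\Big)\bE^{(i)}\bE_\eps|v_I|^2 .
\]
Taking the $L^{p/2}$ norm over the double sample yields $\|\Gamma(w_i)\|_p\le C\sqrt q\,V_p$.

Each $u_k$ depends on only $n$ signs, and $\|\partial_lu_k\|_{p,\eps}\le\|u_k\|_{p,\eps}$. Hence $\Gamma(u_k)\le\sqrt n\,\|u_k\|_{p,\eps}$. Apply Lemma~\ref{lem:tools}(c) with $\nu=\Gamma$, given $\cK_i$ and the double sample. After integrating, the second term has $L^p$ norm at most $CL\sqrt{pn/K}\,B_p$ on $\cE$. This proves \eqref{eq:infl}.

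Now apply \eqref{eq:cubep} conditionally in \eqref{eq:sym}, and then Minkowski's inequality in $L^{p/2}$:
\[
\|\ind_\cE D'\|_p\le C\sqrt p\,\max_i\|\ind_\cE f_i\|_p+Cp(\log N)\max_i\|\ind_\cE\Gamma(f_i)\|_p .
\]
By \eqref{eq:r} and \eqref{eq:infl}, $D'$ satisfies \eqref{eq:Dp}. For $p=2$, the last sum in \eqref{eq:cube2} is at most $\sum_i\Gamma(f_i)^2$, so the factor $\log N$ can be dropped.

\medskip\noindent\textbf{Step 4: bounding $D''$.}
Let $a_I=(\ind\{i\in I\}-q)_{i\le N}$ for a uniform $n$-subset $I$. Then $|a_I|^2\le n$ and $\bE a_I=0$. The largest eigenvalue of its covariance matrix is $q(N-n)/(N-1)\le q$. By Cauchy--Schwarz, one column at a time, any vectors $b_I$ therefore satisfy
\begin{equation}\label{eq:bessel}
\big|\bE_I[a_Ib_I^\top]\big|^2\le q\,\bE_I|b_I|^2,
\end{equation}
where matrices carry the Frobenius norm. This is the mechanism behind the stability bound of \citet{soloff}.

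Evaluate all predictors at an independent $X$. Put $a_k=a_{I_k}$, and let $\bar a$ and $\bar u$ be means over $k\in[K]$. Since $\sum_k(u_k-\bar u)=0$,
\begin{equation}\label{eq:diff}
\mu_{-i}-\mu=-\frac1{K_i}\sum_{k\notin\cK_i}(u_k-\bar u)=-\frac1{K_i}\sum_ka_{ki}(u_k-\bar u).
\end{equation}
On $\cE$, Cauchy--Schwarz over $i$ gives
\[
|D''|\le L\,\bE_X\Big(\sum_i|\mu_{-i}-\mu|^2\Big)^{1/2}\le\frac L{c_1}\,\bE_X\Big\{\Big|\frac1K\sum_ka_ku_k^\top\Big|+|\bar a|\,|\bar u|\Big\}.
\]
Given the data and $X$, the matrix has mean $\bE_I[a_Iv_I^\top]$, whose $L^p$ norm is at most $\sqrt q\,V_p$ by \eqref{eq:bessel}. By Lemma~\ref{lem:tools}(c), its deviation from that mean has norm at most $C\sqrt{pn/K}\,B_p$. Conditioning on the index sets, the last product has norm at most $2B_p\|\bar a\|_p\le C\sqrt{pn/K}\,B_p$. Hence
\[
\|\ind_\cE D''\|_p\le CL\big(\sqrt q\,V_p+\sqrt{pn/K}\,B_p\big).
\]
This completes \eqref{eq:Dp}. It also proves \eqref{eq:D2} when $nK\ge N$, because then $n/K\le2n^2/(N+nK)$.

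\medskip\noindent\textbf{Step 5: the case $p=2$, $nK<N$.}
Condition on index sets for which $\cE$ holds. At most $d_l$ members depend on $\eps_l$, so $\|\partial_lf_i\|_2\le LB_2d_l/(c_1K)$. Since $\sum_ld_l=nK$, the last sum in \eqref{eq:cube2} has expectation at most $CL^2B_2^2n^2$. The first form of \eqref{eq:diff} gives $\|\mu_{-i}(X)-\mu(X)\|_2\le CB_2d_i/K$, so $\|D''\|_2\le CLB_2n/\sqrt N$. Together with \eqref{eq:r} and \eqref{eq:sym},
\[
\|\ind_\cE D\|_2^2\le CL^2\{qV_2^2+B_2^2/K+B_2^2n^2/N\}.
\]
As $n^2/N\le2n^2/(N+nK)$, this is \eqref{eq:D2}.
\end{proof}

\paragraph{Application to LOCO scores.} Let $\cK^{(j)}=\{k:j\notin F_k\}$. Given this set, its members form an ensemble of the above type, with average $\mu^{-j}$ and conditional mean $\mu^*_{\backslash j}$. Let $\cE_j$ be the event that $|\cK^{(j)}|\ge c_1K$ and that $\cE$ holds both for this ensemble and for the full one. Hoeffding's inequality and a union bound give $\bP(\cE_j^c)\le CNe^{-cK}$. Subtracting the two expansions,
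\begin{equation}\label{eq:loco}
\sqrt N(\bar\Delta_j-\Delta_j^\circ)=W_j+D_j,\qquad W_j=\frac1{\sqrt N}\sum_i\{h_j(Z_i)-\bE h_j(Z)\}.
\end{equation}
With $\cE_j$ in place of $\cE$, the remainder $D_j$ obeys \eqref{eq:Dp} and \eqref{eq:D2}, and $\hat\Delta_{ij}-h_j(Z_i)$ obeys \eqref{eq:r}.

Both $\mu_{\backslash j}$ and $\mu^{-j}$ are conditionally i.i.d.\ means with expectation $\mu^*_{\backslash j}$. By Lemma~\ref{lem:tools}(c),
\begin{equation}\label{eq:targets}
\sqrt N\,\|\ind_{\cE_j}(\Delta_j-\Delta_j^\circ)\|_p\le CLB_p\sqrt{pN/K}.
\end{equation}
Finally, with $\rho=m/M$, we have $\mu^*-\mu^*_{\backslash j}=(1-\rho)^{-1}\bE[(\ind\{j\in F_1\}-\rho)\mu_1\mid Z_1,\dots,Z_N]$. So \eqref{eq:bessel}, applied to feature subsets, gives
\begin{equation}\label{eq:sumvar}
\sum_{j\le M}\sigma_j^2\le L^2\sum_{j\le M}\|\mu^*(X)-\mu^*_{\backslash j}(X)\|_2^2\le C\rho L^2B_2^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:single}}
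Put $t=(L\eta/\omega_j)^{2/3}$. We may assume $2t(1+z)<z$, since otherwise the claim is trivial for large $C$. Let $\tilde\sigma$ be the sample standard deviation of the $h_j(Z_i)$. Then
\[
|\hat\sigma_j-\tilde\sigma|^2\le\frac1{N-1}\sum_i\{\hat\Delta_{ij}-h_j(Z_i)\}^2 .
\]
By \eqref{eq:r}, \eqref{eq:D2} and Markov's inequality, outside an event of probability $C(t+Ne^{-cK})$,
\[
|D_j|\le t\omega_j,\qquad|\hat\sigma_j-\tilde\sigma|\le t\omega_j .
\]
If $\sigma_j=0$, then $W_j=0$ and $\omega_j=s$, and coverage follows.

Otherwise let $\chi_i$ be the standardized values of $h_j(Z_i)$. The von Bahr--Esseen inequality states that $\bE|\sum\zeta_i|^{3/2}\le2\sum\bE|\zeta_i|^{3/2}$ for independent centered $\zeta_i$. It gives $\bP(N^{-1}\sum\chi_i^2<1/2)\le C\kappa_j/\sqrt N$. Also $\bP(\bar\chi^2>1/4)\le4/N$. Thus, outside a further event of probability $C\kappa_j/\sqrt N$, we have $\tilde\sigma\ge\sigma_j/2$ and hence $\omega_j\le2(\tilde\sigma\vee s)$.

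Off these events, \eqref{eq:loco} shows that $|W_j|/\tilde\sigma\le z-2t(1+z)$ implies coverage. When $s=0$, coverage in turn implies $|W_j|/\tilde\sigma\le z+2t(1+z)$. By \citet{bentkus}, the distribution function of the Student statistic $W_j/\tilde\sigma$ is uniformly within $C\kappa_j/\sqrt N$ of the standard normal one. This proves both bounds for $\Delta_j^\circ$. For $\Delta_j$, add the term in \eqref{eq:targets} to $D_j$ and use $\eta\le\tilde\eta$. \qed

\subsection{Proof of Theorem~\ref{thm:sim}}
We use three results from \citet{cck} and \citet{cckk}. Let $G$ be a centered Gaussian vector of dimension at most $J$ with unit variances. Suprema are over rectangles $A$, and $p=\log(NJ)$.
\begin{enumerate}
\item[(G1)] If $\zeta_1,\dots,\zeta_N$ are i.i.d., centered, have the covariance of $G$, and have coordinates bounded by $b$, then $\sup_A|\bP(N^{-1/2}\sum_i\zeta_i\in A)-\bP(G\in A)|\le C(b^2p^5/N)^{1/4}$.
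\item[(G2)] If $G'$ is centered Gaussian with covariance entrywise within $\delta$ of that of $G$, then $\sup_A|\bP(G'\in A)-\bP(G\in A)|\le C(\delta p^2)^{1/3}$.
\item[(G3)] (Nazarov's inequality.) Moving each face of a rectangle by at most $\delta$ changes its probability under $G$ by at most $C\delta\sqrt p$.
\end{enumerate}

\paragraph{Uniform approximation.} Since $K\gg p$, all the events $\cE_j$ hold with probability tending to one. Since $J^{1/p}\le e$, the $L^p$ norm of a maximum over $\cJ$ is at most $e$ times the largest individual norm. Assumption~\ref{a:mom} gives $B_p\le CB$ and $|h_j|\le CLB$. Put $\chi_{ij}=\{h_j(Z_i)-\bE h_j(Z)\}/\omega_j$. By \eqref{eq:r}, \eqref{eq:Dp} and Assumption~\ref{a:bar},
\begin{equation}\label{eq:three}
\begin{gathered}
\max_j\frac{|D_j|}{\omega_j}=o_P(p^{-3/2}),\qquad
\max_j\frac1{\omega_j}\Big(\frac1N\sum_i\{\hat\Delta_{ij}-h_j(Z_i)\}^2\Big)^{1/2}=o_P(p^{-7/2}),\\
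|\chi_{ij}|\le b_N\quad\text{for a deterministic }b_N=o(\sqrt N/p^4).
\end{gathered}
\end{equation}
For the targets $\Delta_j$, \eqref{eq:targets} and the extra condition on $s$ let us absorb $\sqrt N(\Delta_j^\circ-\Delta_j)$ into $D_j$. The rest of the proof uses only \eqref{eq:loco} and \eqref{eq:three}.

Let $\Sigma$ be the covariance matrix of $(\chi_{1j})_j$, so that $\Sigma_{jj}\le1$. By Bernstein's inequality and a union bound, $T_0=\max_j|W_j|/\omega_j$ is $O_P(\sqrt p)$. The products $\chi_{ij}\chi_{ij'}$ are bounded by $b_N^2$ and have variance at most $b_N^2$. The same argument shows that the sample covariance of the $\chi_{ij}$ is entrywise within
\[
O_P\big(b_N\sqrt{p/N}+b_N^2p/N\big)=o_P(p^{-7/2})
\]
of $\Sigma$. By \eqref{eq:three} and Cauchy--Schwarz, the sample covariance $\tilde\Sigma$ of the $\hat\Delta_{ij}/\omega_j$ is also within $o_P(p^{-7/2})$ of $\Sigma$. Since
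\[
\hat\omega_j^2/\omega_j^2=\tilde\Sigma_{jj}\vee(s^2/\omega_j^2),\qquad 1=\Sigma_{jj}\vee(s^2/\omega_j^2),
\]
we get $\max_j|\hat\omega_j/\omega_j-1|=o_P(p^{-7/2})$. Let $\hat\Sigma$ be the conditional covariance of $\hat G$, and put $T=\max_j\sqrt N|\bar\Delta_j-\Delta_j^\circ|/\hat\omega_j$. It follows that
\begin{equation}\label{eq:approx}
\max_{j,j'}|\hat\Sigma_{jj'}-\Sigma_{jj'}|=o_P(p^{-7/2}),\qquad T=T_0+o_P(p^{-3/2}).
\end{equation}

\paragraph{Removing small variances.} Let $G\sim\mathcal N(0,\Sigma)$. Let $\Psi$ be the distribution function of $\max_j|G_j|$, and $\hat\Psi$ the conditional one of $\max_j|\hat G_j|$. Put $t_0=z/2$, and call $j$ small if $\Sigma_{jj}<t_0^2/(8p)$.

For small $j$ and large $N$, each of $|W_j|/\omega_j$ and $|G_j|$ exceeds $t_0$ with probability at most $2e^{-2p}$, by the Bernstein and Gaussian tail bounds. With probability tending to one, $\hat\Sigma_{jj}\le t_0^2/(4p)$ for all small $j$, and then the same bound holds conditionally for $|\hat G_j|$. As $Je^{-2p}\to0$, deleting the small coordinates changes the three distribution functions by $o(1)$ or $o_P(1)$, uniformly on $[t_0,\infty)$.

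Standardize the remaining coordinates, if any, by $\Sigma_{jj}^{-1/2}\le C\sqrt p$. Apply (G1) with $b=Cb_N\sqrt p$, (G2) with $\delta=o_P(p^{-5/2})$, and (G3) with $\delta=C/p$. Uniformly in $t\ge t_0$,
\[
\bP(T_0\le t)-\Psi(t)=o(1),\qquad\hat\Psi(t)-\Psi(t)=o_P(1),\qquad\Psi(t+p^{-3/2})-\Psi(t)=o(1).
\]
With \eqref{eq:approx}, this gives $\sup_{t\ge z}|\bP(T\le t)-\Psi(t)|\to0$.

\paragraph{Conclusion.} Let $c(\beta)=\inf\{t\ge z:\Psi(t)\ge\beta\}$. For some deterministic $\delta_N\downarrow0$, with probability tending to one,
\[
c(1-\alpha-\delta_N)\le\hat c\le c(1-\alpha+\delta_N).
\]
The joint coverage is $\bP(T\le\hat c)\ge\Psi(c(1-\alpha-\delta_N))-o(1)\ge1-\alpha-o(1)$. If $\max_j\sigma_j\ge s$, then some $\Sigma_{jj}=1$, so $\Psi(z)\le1-\alpha$. Since $\Psi$ is continuous on $(0,\infty)$, we then have $\Psi(c(1-\alpha+\delta_N))=1-\alpha+\delta_N$. This gives the matching upper bound. \qed

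\subsection{Proof of Proposition~\ref{prop:smooth}}
We express the LOCO score as the error of a single ensemble. Fix $j$ and define the augmented predictions
\[
\tilde\mu_k=\big(\ind\{j\notin F_k\}\mu_k,\ \rho^{-1}\ind\{j\in F_k\}\mu_k,\ \rho^{-1}\ind\{j\in F_k\}B\big).
\]
Their norm is at most $\sqrt2B/\rho$, and their average over $(F_k,U_k)$ has norm at most $\sqrt3B$. So this ensemble has $B_p\le CB/\rho$ and $V_p\le CB$.

Let $\lambda=(1+\gamma)/(2\gamma)>1$. On the convex set $\mathcal D=\{(a,b,t):0\le t\le\lambda B,\ |b|\le t,\ |a|\le B-\rho t\}$, define
\[
\tilde\ell(y,(a,b,t))=\ell\Big(y,\frac a{1-\rho t/B}\Big)-\ell(y,a+\rho b).
\]
On $\mathcal D$ we have $\rho t/B\le\lambda\rho\le(1+\gamma)/2$. Both arguments of $\ell$ lie in the ball of radius $B$, and they differ by at most $2\lambda\rho B$. By the chain rule and the assumptions on the gradient, the derivatives of $\tilde\ell$ in $a$, $b$ and $t$ have norm at most $C\rho L$. Extend $\tilde\ell(y,\cdot)$ to the whole space with the same Lipschitz constant, by McShane's formula.

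An average of the $\tilde\mu_k$ lies in $\mathcal D$ if at most a fraction $\lambda\rho$ of its members use feature $j$. In that case $\tilde\ell$ equals the corresponding LOCO difference. The conditional mean of $\tilde\mu_1$ given the data always lies in $\mathcal D$, so $\psi=h_j$ for this ensemble. By Chernoff's bound, the full average and all $N$ out-of-bag averages lie in $\mathcal D$ for every $j$, except with probability $CNJe^{-c\rho K}\to0$.

Apply Theorem~\ref{thm:exp} to the augmented ensemble, with Lipschitz constant $C\rho L$. The factor $L(\sqrt q\,V_p+\sqrt{n/K}\,B_p)$ becomes $CLB(\rho\sqrt q+\sqrt{n/K})$. Also $|h_j|\le2\rho LB$. The condition on $s$ therefore gives \eqref{eq:three}, and the proof of Theorem~\ref{thm:sim} applies. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
In all constructions, $X=(1,0)$ is constant and $Y$ is a uniform random sign. The feature value seen by minipatch $k$ is thus $x_{F_k}=\ind\{F_k=\{1\}\}$. Error functions are specified for $y=\pm1$ and may be set to zero elsewhere. In each case $h_1(x,y)=\pm\sigma y+\text{const}$, so $\sigma_1=\sigma$ and $\kappa_1=1$. Put
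\[
G_N=\frac1{\sqrt N}\sum_iY_i,\qquad\theta^2=q+\frac{n^2}{N+nK}.
\]
For part (a) we use one of two problems at each $N$, according to whether $K\le N$.

\paragraph{Part (a), $K\le N$.} Here $\theta^2\le3n^2/(N+nK)$. Let $U_k$ be uniform on $[K^3]$, and let $\mu_k=(x_{F_k},\mathbf e_{U_k})$, where $\mathbf e_u$ is a canonical basis vector of $\bR^{K^3}$. Let $\phi(b)$ be the distance from $b$ to the set
\[
\Big\{K^{-1}\sum_{u\in A}\mathbf e_u:\ A\subset[K^3],\ |A|=K\Big\},
\]
truncated at one. With $c_0=(1-\gamma)/4$, take the Lipschitz error
\[
\ell(y,(a,b))=\min(|a|/c_0,1)\,\{\sigma y+\phi(b)\}.
\]
Every ensemble that avoids feature 1 has error zero, so $\Delta_1=\Delta_1^\circ$.

With probability tending to one, the $U_k$ are distinct and, for every $i$, at least $c_0K$ minipatches use feature 1 and omit observation $i$. On this event the first factor of $\ell$ equals one at $\mu$ and at every $\mu_{-i}$. An average of $r\le K$ distinct basis vectors has $\phi=(1/r-1/K)^{1/2}$. Hence
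\[
\Delta_1=0,\qquad\hat\Delta_{i1}=-\sigma Y_i-\phi_i,\qquad\frac{d_i}{K^2}\le\phi_i^2=\frac1{K_i}-\frac1K\le\frac{d_i}{c_0K^2}.
\]
Since $\sum_id_i=nK$, we get $\hat\sigma_1\le2\sigma+C\sqrt{q/K}=2\sigma+o(\theta)$.

H\"older's inequality gives $\sum_i\sqrt{d_i}\ge(nK)^{3/2}(\sum_id_i^2)^{-1/2}$, and $\bE\sum_id_i^2\le nK(1+qK)$. Let $\beta=(1-\alpha)/4$. By Markov's inequality, with probability at least $1-2\beta-o(1)$,
\[
\frac1{\sqrt N}\sum_i\phi_i\ge\Big(\frac{\beta n^2}{N+nK}\Big)^{1/2}\ge\theta\sqrt{\beta/3},\qquad|G_N|\le\beta^{-1/2}.
\]
Coverage would then force $\sqrt{\beta/3}\le c_*(\beta^{-1/2}+2z)+o(1)$, which fails for small $c_*$. So the coverage is at most $(1-\alpha)/2+o(1)$.

\paragraph{Part (a), $K>N$.} Here $\theta^2\le2q$. Take $\ell(y,b)=-yb$ and
\[
\mu_k=2x_{F_k}\Big(\sigma+\frac1{\sqrt n}\sum_{l\in I_k}Y_l\Big).
\]
Then $B_2\le2$, $\Delta_1=\Delta_1^\circ=0$ and $\hat\Delta_{i1}=Y_i\mu_{-i}$. Write
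\[
\mu_{-i}=\sigma+\frac{\sqrt n}{N-1}\sum_{l\ne i}Y_l+\tau_i,\qquad\tau_i=\sigma\beta_{i0}+\sum_{l\ne i}\beta_{il}Y_l .
\]
The coefficients $\beta_{i0}$ and $\beta_{il}$ are the centered averages over $k\in\cK_i$ of $2x_{F_k}$ and $2x_{F_k}\ind\{l\in I_k\}/\sqrt n$. They are independent of the labels, with $\bE[\ind_\cE\beta_{i0}^2]\le C/K$ and $\bE[\ind_\cE\beta_{il}^2]\le C/(NK)$. Orthogonality of products of signs gives
\[
\bE[\ind_\cE\tau_i^2]\le C/K,\qquad\bE\Big[\ind_\cE\Big(\frac1{\sqrt N}\sum_iY_i\tau_i\Big)^2\Big]\le C/K .
\]
Since $1/K<1/N=o(q)$ and $\bP(\cE)\to1$,
\[
\sqrt N\bar\Delta_1=\sigma G_N+\sqrt q\,(G_N^2-1)+o_P(\sqrt q),\qquad\hat\sigma_1\le\sigma+\sqrt q\,|G_N|+o_P(\sqrt q).
\]
Coverage therefore implies $|G_N^2-1|\le z|G_N|+\sqrt2c_*(|G_N|+z)+o_P(1)$. Let $G$ be standard normal. The limit superior of the coverage is at most the probability that $G$ satisfies this inequality without the $o_P(1)$ term. As $c_*\to0$, that probability decreases to
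\[
\bP(|G^2-1|\le z|G|)=\bP(t\le|G|\le t+z),\qquad\text{where }t>0,\ t(t+z)=1 .
\]
The density of $|G|$ is strictly decreasing, so this is less than $\bP(|G|\le z)=1-\alpha$. A small $c_*$ gives the claim.

\paragraph{Part (b).} Let the $U_k$ be uniform random signs, $\mu_k=(x_{F_k},U_k)$, and $\ell(y,(a,b))=b-2\sigma ya$. Then $\Delta_1=\bar U'-\bar U$, where $\bar U$ and $\bar U'$ are the means of the $K$ seeds of $\mu$ and $\mu_{\backslash1}$. The variable $\bar U'$ is independent of $(\bar U,\hC_1(s))$. Its atoms are $2/K$ apart and have mass at most $C/\sqrt K$. So it lies in a given interval of length $w$ with probability at most $C(\sqrt Kw+1/\sqrt K)$.

Each score is a term bounded by $2\sigma$ plus a difference of two averages of seeds. Hence $\bE[\ind_{\cE_1}\hat\sigma_1^2]\le C(\sigma^2+1/K)$, and
\[
\bP(\Delta_1\in\hC_1(s))\le C\sqrt{K/N}\,(\sigma\vee s)+o(1)\le Cc_*+o(1).
\]
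This is below $1-\alpha$ for small $c_*$. \qed

\end{document}
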